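# Memory-Optimal Algorithms for Non-Parametric Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to match the asymptotic regret lower bound in non-parametric stochastic bandits. For $K$ arms with bounded rewards, Baudry, Pesquerel, Degenne and Maillard (2023) match it with $O(K^2)$ real numbers, under an assumption on a portfolio subroutine. We determine the exact requirement. When all memory is counted, including any record of the round number, asymptotic optimality is achievable with $m(t)$ states if and only if $m(t)/\log t\to\infty$. This is $\log_2\log t+\omega(1)$ bits in total. Our algorithm needs no such assumption and runs in constant time per round. Below the threshold, even regret $O(T^{0.99})$ is impossible. The memory guarantee extends to semi-bounded and heavy-tailed rewards. When the round number is supplied for free, we show that a fixed budget of $m$ states increases the optimal regret constant by $O(m^{-2})$, and that this order is exact for arms with a density.

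## 1 Introduction

In a stochastic bandit with $K\ge2$ arms, a learner pulls an arm $A_t$ at each round $t$ and receives an independent reward with law $F_{A_t}$. Let $\mu_k$ be the mean of $F_k$, let $\mu^\star=\max_k\mu_k$, and let $N_k(T)$ count the pulls of arm $k$ up to round $T$. The regret is $\mathcal R_T=\sum_k(\mu^\star-\mu_k)\mathbb E[N_k(T)]$.

Suppose that the laws belong to a known family $\mathcal F$. A policy is *uniformly efficient* if $\mathcal R_T=o(T^\alpha)$ on every instance, for every $\alpha>0$. For such a policy, each sub-optimal arm satisfies [Lai and Robbins, 1985, Burnetas and Katehakis, 1996]

$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{I_k},\qquad I_k=\mathcal K^{\mathcal F}_{\inf}(F_k,\mu^\star)=\inf_{G\in\mathcal F}\{\mathrm{KL}(F_k,G):\mathbb E_G[X]>\mu^\star\}.\tag{1}$$

A policy is *asymptotically optimal* if the corresponding limsup is at most $1/I_k$, with $1/\infty=0$. Except in Theorem 2, $\mathcal F$ is the family of all laws on a known interval, rescaled to $[0,1]$. For $\mu_k<\mu^\star<1$, Honda and Takemura [2010] proved that

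$$I_k=\max_{\lambda\in[0,1]}\mathbb E_{F_k}[Z_{\mu^\star,\lambda}(X)],\qquad Z_{\theta,\lambda}(x)=\log\Big(1-\lambda\frac{x-\theta}{1-\theta}\Big).\tag{2}$$

**Optimal algorithms and their cost** KL-UCB [Cappé et al., 2013, Agrawal et al., 2021], IMED [Honda and Takemura, 2015] and NPTS [Riou and Honda, 2020] are asymptotically optimal, but store every reward. Ramdas [2026] characterizes the families on which (1) is attainable, with no limit on memory.

Our starting point is Baudry et al. [2023]. Their algorithms FMED and FIMED are fast and optimal, but still store the rewards. Their algorithms OMED and OIMED keep $O(K^2)$ real numbers, and their Theorem 2 proves optimality under two assumptions. A bound $\mu_{\max}<1$ on the means must be known, and a portfolio subroutine must have sub-linear *absolute* regret. They leave open whether an efficient subroutine of this kind exists.

Other methods save memory but give up the optimal constant. Liau et al. [2018] use $O(1)$ words of $O(\log KT)$ bits, and Vashishtha and Maillard [2026] use reservoirs of order $\log T$ rewards.

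**Memory/performance trade-off** A real register can hold unlimited information, so we count states. A policy has a state $S_t\in\{1,2,\dots\}$, with $S_1=1$. Using fresh randomness, it draws $A_t$ from a law depending on $S_t$. It then observes the reward $X_t$ and draws $S_{t+1}$ from a law depending on $(S_t,A_t,X_t)$.

The policy is *clocked* if these laws may depend on $t$, and *autonomous* otherwise. An autonomous policy pays for every counter it keeps. The two models go back to Cover [1968] and Cover and Hellman [1970], who studied the long-run proportion of optimal pulls. Berg et al. [2024] survey this literature.

A policy *uses $m(t)$ states* if, on every instance, almost surely $S_t\le m(t)$ for all large $t$. A sure bound is unsuitable for autonomous policies, because a homogeneous chain that can reach infinitely many states can reach $t$ of them by round $t$. For a fixed $m$, an *$m$-state policy* has $S_t\le m$ always.

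*Constant time* means $O(1)$ elementary operations per round (arithmetic, floor, exp, log, uniform draws). We do not count the computation of tuning constants that depend only on the current level or phase.

| Algorithm | Total memory | Regret |
|---|---|---|
| KL-UCB, IMED, NPTS, FMED/FIMED | $t$ rewards | Optimal |
| OMED/OIMED | $O(K^2)$ reals | Optimal under two assumptions |
| Liau et al. [2018] | $O(\log KT)$ bits | Logarithmic |
| `Ladder` (this paper) | $\log_2\log t+\omega(1)$ bits, which is minimal | Optimal |
| `Phased` (this paper) | $\log_2m$ bits and a clock | Optimal constant $+\,O(m^{-2})$, which is tight |

Table 1: Memory and regret for bounded rewards.

**Outline and contributions** Section 2 describes the algorithms and Section 3 states their guarantees. Theorem 1 gives the exact memory threshold for asymptotic optimality. Theorem 2 extends it to unbounded rewards. Theorem 3 gives the exact order of the loss caused by a fixed memory. The appendices contain complete proofs.

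## 2 Algorithms with few states

As in Chan [2020] and Baudry et al. [2023], one arm $\ell$ is the *leader* and the others challenge it. An *audit* $\mathrm{Audit}_n(\ell)$ is a procedure with bounded duration and finitely many configurations. It draws fresh rewards and then accepts or rejects $\ell$. A sequence of audits has *rates* $(c_k)$ on an instance if the following hold as $n\to\infty$.

- **(A1)** A sub-optimal leader is accepted with probability at most $e^{-n}$, for large $n$.
- **(A2)** An optimal leader is accepted with probability tending to one.
- **(A3)** With an optimal leader, each sub-optimal arm $k$ is pulled at most $(c_k+o(1))n$ times in expectation.

### 2.1 One counter for all arms: `Ladder`

`Ladder` keeps a single level $j$. The level measures the evidence against all challengers at once, and it also replaces the clock.

Suppose that $m(t)/\log t\to\infty$. Let $D(n)\ge n$ be non-decreasing. We require it to bound the duration of the audits of index $n$, and also $K$ plus their total number of configurations, internal counters included. Choose non-decreasing integers $h_j\ge3$ that tend to infinity so slowly that, for large $j$,

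$$D(h_j)\le\min\Big\{j,\ \inf_{t\ge e^j}\frac{m(t)}{\log t}\Big\}.\tag{3}$$

Set $H_j=\sum_{i<j}(h_i-2)$.

> **Algorithm 1** (`Ladder`). Start with $\ell=j=1$ and repeat the following *visit*.
> 1. Pull $\ell$ repeatedly, stopping after each pull with probability $e^{-H_j}$.
> 2. Run $\mathrm{Audit}_{h_j}(\ell)$. With probability $e^{-h_j}$, replace its verdict by a fair coin.
> 3. On acceptance, increase $j$ by one. On rejection, decrease $j$ by one if $j>1$. Otherwise pass the leadership to the next arm in cyclic order.

Step 1 borrows the exploration probability of MED [Honda and Takemura, 2011] and acts as an approximate counter [Morris, 1978]. The up-and-down counter is modelled on Hellman and Cover [1970].

### 2.2 Rounded bets: the audit for bounded rewards and `Phased`

The *betting audit* of index $n$ uses

$$r=\lceil\tfrac12\log_2n\rceil+1,\qquad g=n+r,\qquad R=\lceil n^{3/2}\rceil,\qquad \Lambda=2L^2,\qquad M=8L^5.$$

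The resolution $L$ is either a fixed positive integer or $L=r$. Fix a leader $\ell$ and a challenger $k$.

**Tests** A *test* has a deterministic duration and ends by accepting or rejecting. Its *width* is the number of states it needs when its position in time is known. The AND or OR of a list of tests runs them in order on fresh rewards. Once the verdict is determined, it pulls $\ell$ for the remaining time. This adds one to the largest width in the list. An empty OR pulls $\ell$ once and rejects. We write $\mathcal T^u$ for the AND of $u$ copies of $\mathcal T$.

A *coin* is a one-round test, of width 2. We use two kinds.

- $\mathrm{Coin}(a,f)$ pulls arm $a$ and accepts with probability $(1+f(X)/\|f\|_\infty)/2$.
- The *comparison coin* pulls $\ell$ or $k$ with equal probabilities, and accepts with probability $X$ or $1-X$ respectively. Its overall acceptance probability is $(1+\mu_\ell-\mu_k)/2$.

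For a coin $\mathcal T$ with acceptance probability $p$, let $\mathrm{Run}(\mathcal T,u,\alpha)$ be the OR of $\lfloor\alpha2^u\rfloor$ copies of $\mathcal T^u$. It tosses at most $\alpha u2^u$ coins, and

$$\mathbb P(\text{accept})\le\alpha(2p)^u,\qquad\mathbb P(\text{reject})\le\exp\big(1-\alpha(2p)^u\big).\tag{4}$$

Testing by runs is due to Cover [1969]. See Brody and Verbin [2010] for AND/OR amplification in small width.

With $\mathcal T$ the comparison coin, let $\mathrm{Slow}$ be the OR of $\mathrm{Run}(\mathcal T,u,1/(6u^2))$ for $u=1,\dots,R$, followed by $\mathrm{Run}(\mathcal T,R,n^3)$. Written as a single OR of ANDs, it has width at most 4.

**Rounding** For $1\le i\le\Lambda$, cut each of $[i-1,i]$ and $[-i,1-i]$ into $\lceil M/i^2\rceil$ equal cells. The set $\Gamma$ of endpoints satisfies $|\Gamma|\le1+\pi^2M/3+2\Lambda\le4M$.

For $|x|\le\Lambda$, let $\rho(x)$ be a random endpoint of a cell containing $x$, chosen so that $\mathbb E[e^{\rho(x)}]=e^x$. This is stochastic rounding of an e-value, as in Xu and Ramdas [2023]. It never moves $x$ across an integer. For $x>\Lambda$, set $\rho(x)=\Lambda$.

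**Bets** Let $\sigma\ge0$ be the largest integer with $\sigma8^\sigma\le r$. A *candidate* is a triple

$$\zeta=(\theta,\lambda,v)\in(0,1)\times(0,1-e^{-L}]\times(0,\sigma]$$

whose coordinates are multiples of $2^{-\sigma}$. There are at most $r$ candidates. Write $Z=Z_{\theta,\lambda}$. The test $\mathrm{Bet}(\zeta)$ starts from $W=0$ and accepts if it completes $g$ *stages* of the following form.

1. Pull $\ell$ once and set $W\leftarrow\rho(W-1)$.
2. For $L$ rounds, if $W<0$, pull $k$ and set $W\leftarrow\rho(W+Z(X))$. Otherwise pull $\ell$.
3. If $W<0$, *appeal* by running $\mathrm{Slow}^\Lambda$. Reject if it rejects, and set $W=0$ if it accepts. If no appeal is needed, pull $\ell$ for the same duration.

After a rejection, the test pulls $\ell$ until its end. Since $Z\ge-L$, we always have $W\ge-1-L^2\ge-\Lambda$. The width is at most $|\Gamma|+6$.

**Assembly** Let $\mathrm{Screen}(\zeta)$ be the AND of

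$$\mathrm{Run}(\mathrm{Coin}(\ell,x-\theta),R,e^{-g}),\quad\mathrm{Run}(\mathrm{Coin}(k,Z-v),r,2^{-\sqrt r}),\quad\mathrm{Run}(\mathrm{Coin}(k,1-e^{-Z}),r,2^{-\sqrt r}).$$

Let $\mathrm{Duel}(\ell,k)$ be the OR of the following tests, in this order:

- $\mathrm{Coin}(\ell,x)^R$, which handles the case $\mu_\ell=1$;
- $\mathrm{AND}(\mathrm{Screen}(\zeta),\mathrm{Bet}(\zeta))$ for each candidate, by decreasing $v$;
- $\mathrm{Slow}^g$.

The betting audit is the AND of the duels over $k\ne\ell$. Its width is at most $|\Gamma|+9\le41L^5$, and its duration is $e^{O(n^{3/2})}$.

Its position in time is described by a fixed number of nested loop counters. Each round advances these counters and performs at most one coin toss or one rounding. The functions $f$ above are monotone, so their norms are attained at $0$ or $1$. The audit therefore runs in constant time per round.

> **Algorithm 2** (`Phased`, for $m\ge K+41$). Let $L$ be the largest integer with $K+41L^5\le m$. Start with leader 1. In phase $n=1,2,\dots$:
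> 1. Reserve a slot for each of $\ell=1,\dots,K$ in turn. If $\ell$ is the leader when its slot begins, run the betting audit $\mathrm{Audit}_n(\ell)$. On rejection, pass the leadership to the next arm in cyclic order. If $\ell$ is not the leader, pull the leader throughout the slot.
> 2. Pull the leader $\lceil\exp(n^2/2-n^{3/2})\rceil$ times.

The clock identifies the slot and the position within it. The state is either the name of a leader that is not under audit, or a state of the current audit. Thus `Phased` is a clocked $m$-state policy.

## 3 Theoretical guarantees

We begin with the model in which all memory is counted.

**Theorem 1** (Exact memory threshold). *Let $m(t)$ be non-decreasing.*

*(a) If $m(t)/\log t\to\infty$, then `Ladder` with the betting audits and $L=r$ is autonomous, uses $m(t)$ states and runs in constant time. It is **asymptotically optimal** on every instance with rewards in $[0,1]$.*

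*(b) Otherwise, for every autonomous policy using $m(t)$ states and every $\gamma\in(0,1)$, there is a Bernoulli instance on which $\mathcal R_T$ is not $O(T^\gamma)$.*

Part (a) gives the regret guarantee of Theorems 1 and 2 of Baudry et al. [2023]. It needs neither stored rewards, nor $\mu_{\max}$, nor a portfolio assumption, and it allows several optimal arms. It follows from the next two lemmas.

**Lemma 1** (From audits to regret). *`Ladder` uses $m(t)$ states. If its audits have finite rates $(c_k)$ on an instance, then $\limsup_T\mathbb E[N_k(T)]/\log T\le c_k$ for each sub-optimal $k$.*

**Lemma 2** (Rates of the betting audits). *On every instance with rewards in $[0,1]$, the betting audits have rates $1/I_k$ if $L=r$. If $L$ is fixed, they have rates $1/I_k+C/M^2$, where $C$ depends only on the instance. In both cases, for large $n$, an optimal leader is rejected with probability at most $e^{-n^2}$.*

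*Proof sketch of Theorem 1.* A sub-optimal leader reaches level $j$ rarely enough to offset the $e^{H_j}$ rounds spent there. An optimal leader visits each level about once, and reaches $H_j\approx\log T$ by round $T$. For (b), an autonomous policy with $m$ states can amplify a likelihood ratio $e^\eta$ only to $e^{2\eta m}$, and $\eta$ can be arbitrarily small. The proofs are in Appendices A and B. □

Lemma 1 does not use boundedness, so another audit gives the following extension.

**Theorem 2** (General families). *Let $\mathcal F$ be a convex family of integrable laws on $\mathbb R$. Assume that $\mathcal F_\theta=\{G\in\mathcal F:\mathbb E_G[X]\ge\theta\}$ is weakly compact for every $\theta$. If $m(t)/\log t\to\infty$, there is an autonomous policy using $m(t)$ states that is asymptotically optimal on every instance such that:*

- *$\mu^\star<\sup_{G\in\mathcal F}\mathbb E_G[X]$;*
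- *all arms have a finite moment of some unknown order $p>1$.*

This covers the heavy-tailed families $\{\mathbb E|X|^p\le B\}$ of Agrawal et al. [2021]. It also covers all integrable laws on $(-\infty,B]$, for which compactness follows from Markov's inequality and Fatou's lemma. In particular, the memory guarantee does not require a known lower end of the range. Theorem 2 makes no claim about run time. It is proved in Appendix C.

We now supply the clock for free and fix the memory.

**Theorem 3** (The price of $m$ states). *Fix an instance with rewards in $[0,1]$ and a sub-optimal arm $k$.*

*(a) There is a constant $C$, depending only on the instance, such that for all $m\ge K+41$, `Phased` satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{I_k}+\frac C{m^2}.$$

*(b) Suppose that $\mu^\star<1$ and that $F_k$ has a non-zero absolutely continuous part. There is a constant $c>0$, depending only on the instance, such that every uniformly efficient clocked $m$-state policy satisfies*
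$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{I_k}+\frac c{m^2}.$$

On the instances of (b), coming within a factor $1+\varepsilon$ of (1) therefore takes exactly $\frac12\log_2(1/\varepsilon)+O(1)$ bits. For comparison, reward discretization keeps $m$ unbounded counters per arm, and the loss bound proved for it in Baudry et al. [2023, Appendix D] is $O(1/m)$.

*Proof sketch.* The clock names the candidate, so only the log-wealth $W$ is stored. Rounding on a cell of length $\delta$ costs $O(\delta^2)$. The grid is fine where $W$ spends most of its time, and appeals are exponentially rare in $L$. Conversely, each reward passes through a channel with $m$ outputs. This loses order $m^{-2}$ of its information, as in fine quantization for detection [Poor, 1988]. See Appendix D. □

## 4 Conclusion

Asymptotically optimal regret requires $\log_2\log t+\omega(1)$ bits in total, and this amount suffices. With a free clock and $m$ states, the loss is of order $m^{-2}$.

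These results are asymptotic. The algorithms are randomized, their lower-order terms can be very large, and we have not evaluated them numerically. We avoid the portfolio assumption of Baudry et al. [2023] and do not settle it. The best constant in Theorem 3 remains to be found.

## A Proof of Theorem 1: the memory threshold

### A.1 Proof of Lemma 1

We use that $H_{j+1}\ge H_j+1$, that $H_j/j\to\infty$, and that $h_j\le j$ for large $j$. The wait in Step 1 at level $j$ is geometric, so

$$\mathbb P(\text{wait}\le x)\le xe^{-H_j}.\tag{5}$$

**Memory** Number the states level by level. Those of level at most $j$ receive numbers at most $jD(h_j)$.

By (5) and Borel–Cantelli, almost surely, for all large $j$, the first wait at level $j-1$ (if there is one) exceeds $e^{H_{j-1}}/j^2\ge e^j$. Hence, for all large $t$, the level at round $t$ is at most $J=\lfloor\log t\rfloor$. By (3), $S_t\le JD(h_J)\le m(t)$.

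**Sub-optimal leaders** The pairs $(\ell,j)$ of successive visits form a Markov chain. For a given leader, let $p_j$ be the probability of moving up from level $j$. The fair coin ensures that $0<p_j<1$. A *reign* is a maximal sequence of visits with the same leader.

Suppose that the leader is sub-optimal. Let $V_j$ be the expected number of visits to level $j$ among the first $N$ visits of its reign. Each step down from $j+1$ is matched by an earlier step up from $j$, and the reign ends at most once. Therefore

$$V_1(1-p_1)\le1,\qquad V_{j+1}(1-p_{j+1})\le V_jp_j.$$

For large $j$, (A1) gives $p_j\le\frac32e^{-h_j}$, so $p_j/(1-p_{j+1})\le2e^{-h_j}$. It follows that

$$V_{j+1}e^{H_{j+1}}\le2e^{-2}\,V_je^{H_j}.$$

For large $j$, a visit lasts at most $e^{H_j}+D(h_j)\le2e^{H_j}$ rounds in expectation. These bounds are uniform in $N$, so the reign has finite expected duration.

**Optimal leaders** Now $p_j\to1$ by (A2). Suppose that $p_i\ge1-\varepsilon$ for all $i\ge j$, with $\varepsilon<1/2$. By comparison with a biased random walk, the chain moves up from $j$ and never returns with probability at least

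$$(1-\varepsilon)\Big(1-\frac{\varepsilon}{1-\varepsilon}\Big)=1-2\varepsilon.$$

The corresponding probability is positive at every level, since all $p_i$ are positive. This has two consequences.

First, each optimal reign lasts forever with positive probability. Leaders rotate, so the expected number of reigns is finite. The expected total time under sub-optimal leaders is thus finite.

Second, the expected total number of visits to level $j$ under optimal leaders is finite, and is at most $1+o(1)$ as $j\to\infty$.

**Counting pulls** Under an optimal leader, a visit contributes to $N_k(T)$ only if its wait is at most $T$. The wait is independent of the audit that follows. By (A3) and (5), there are numbers $\varepsilon_j\to0$ such that

$$\mathbb E[N_k(T)]\le O(1)+\sum_j(c_k+\varepsilon_j)\,h_j\min\{1,Te^{-H_j}\}.$$

Let $J$ be the first index with $H_J\ge\log T$. Then $J=o(\log T)$, and

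$$\sum_{j<J}h_j=H_J+2(J-1)=\log T+O(J).$$

The terms with $j\ge J$ sum to $O(\sum_{i\ge0}(J+i)e^{-i})=O(J)$. Hence $\mathbb E[N_k(T)]\le(c_k+o(1))\log T$. □

### A.2 Proof of Theorem 1(b)

We adapt the stationary argument of Hellman and Cover [1970] to a finite horizon. Suppose that an autonomous policy uses $m(t)$ states and has regret $O(T^\gamma)$ on each Bernoulli instance. We show that $m(t)/\log t\to\infty$.

Fix $\eta>0$ and let $p=1/(1+e^\eta)$. Arm 1 has mean $1/2$, and arms $3,\dots,K$ have mean $1/4$. Arm 2 has mean $p$ in instance $P$ and mean $1-p$ in instance $Q$. The transition probabilities of $(S_t)$ under $P$ and $Q$ are within a factor $e^\eta$ of each other.

Let $n=\lceil m(T)+\sqrt{\log T}\rceil$. Since $m$ is non-decreasing and $n\to\infty$, we have $\mathbb P_P(\max_{t\le T}S_t>n)\to0$.

Define a chain on $\{1,\dots,n,\dagger\}$ as follows. With probability $1/T$ it restarts at state 1. Otherwise it follows the policy, except that states above $n$ are replaced by $\dagger$, and $\dagger$ stays in place. Restrict the chain to the states reachable from 1. These are the same under both instances, and the restricted chain is irreducible.

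The Markov chain tree theorem states that the stationary probability of $s$ is proportional to a sum over the spanning trees directed towards $s$. Each tree contributes the product of its transition probabilities. Here each product has at most $n$ factors, so, as in O'Cinneide [1993],

$$\pi_P(s)\le e^{2\eta n}\pi_Q(s)\quad\text{for all }s.\tag{6}$$

Let $a(s)$ be the probability of pulling arm 1 in state $s$, with $a(\dagger)=0$. Conditioning on the time since the last restart gives, under either instance,

$$\sum_s\pi(s)a(s)=\frac1T\sum_{t\ge1}\Big(1-\frac1T\Big)^{t-1}\mathbb P\Big(A_t=1,\ \max_{u\le t}S_u\le n\Big).$$

Under $P$, arm 1 is the only optimal arm. The terms with $t\le T$ then sum to at least $e^{-1}-o(1)$. Under $Q$, arm 1 is sub-optimal. Grouping rounds in blocks of length $T$ bounds the whole sum by

$$\frac1T\sum_{i\ge0}e^{-i}\,\mathbb E_Q[N_1((i+1)T)]=O(T^{\gamma-1}).$$

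With (6), we obtain $2\eta n\ge(1-\gamma)\log T-O(1)$. Thus $\liminf_Tm(T)/\log T\ge(1-\gamma)/(2\eta)$ for every $\eta>0$. □

## B Proof of Lemma 2: analysis of the betting audit

In this appendix, $C$ denotes constants that depend only on the instance. They do not depend on $n$, $L$ or the candidate.

### B.1 Toolbox

Suppose that $\mu_k<\mu^\star<1$. For $X\sim F_k$, let $Y=(\mu^\star-X)/(1-\mu^\star)$ and $\phi(\lambda)=\mathbb E\log(1+\lambda Y)$. This function is strictly concave, with $\phi(0)=0$ and $\phi'(0)>0$. By (2), it attains its maximum $I_k$ at some $\lambda^\star\in(0,1]$.

For $\lambda<1$ we have $\mathbb E[1/(1+\lambda Y)]=1-\lambda\phi'(\lambda)$. Hence, for $0<\lambda<\lambda^\star$,

$$\phi(\lambda)\ge\frac{\lambda}{\lambda^\star}I_k,\qquad\mathbb E\Big[\frac1{1+\lambda Y}\Big]<1.\tag{7}$$

At $\lambda^\star$, the last expectation equals 1 if $\lambda^\star<1$. If $\lambda^\star=1$, it is at most 1 by Fatou's lemma.

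**Lemma 3** (The slow test).

1. *If $\mu_\ell<\mu_k$, $\mathrm{Slow}$ accepts with probability at most $1/e$ for large $n$.*
2. *If $\mu_\ell\ge\mu_k$, it rejects with probability at most $e^{1-n^3}$.*
3. *If $\mu_\ell>\mu_k$, it tosses at most $C$ coins in expectation.*

*Proof.* Apply (4) with $p=(1+\mu_\ell-\mu_k)/2$. In case 1, the acceptance probability is at most $\pi^2/36+n^3(2p)^R$, and $\pi^2/36<1/e$. Case 2 follows from the last Run alone.

In case 3, the first Run is empty, and each later Run is executed only if the previous one rejects. The expected number of coins is at most

$$\sum_{u\ge2}u2^u\exp\Big(1-\frac{(2p)^{u-1}}{6u^2}\Big)+n^3R2^R\exp\Big(1-\frac{(2p)^R}{6R^2}\Big).$$

This is bounded because $2p>1$ and $n\le R$. □

Call a candidate *good* if $\theta<\mu_\ell$, $\mathbb E_{F_k}[Z]>v$ and $\mathbb E_{F_k}[e^{-Z}]<1$.

**Lemma 4** (Rounded bets).

1. *Suppose that $\mu_\ell<\mu_k$. For large $n$, every $\mathrm{Bet}(\zeta)$ with $\theta\le\mu_k$ accepts with probability at most $e^{-g}$.*
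2. *Suppose that $\mu_k<\mu_\ell=\mu^\star<1$. Every $\mathrm{Bet}(\zeta)$ pulls $k$ at most $CgL^2$ times in expectation. If $\zeta$ is good and $v\ge I_k/2$, this expectation is at most $g/v+Cg/M^2+C$.*

*Proof.* (1) Consider $e^{W+i}$, where $i$ counts the executions of Step 1, and set it to zero after a rejection. Step 1 and rounding do not increase its conditional expectation. Neither does a pull, since $\mathbb E[e^Z]=1-\lambda(\mu_k-\theta)/(1-\theta)\le1$.

By Lemma 3, an appeal succeeds with probability at most $e^{-\Lambda}$. A successful appeal multiplies the process by at most $e^\Lambda$. The process is therefore a supermartingale. It starts at 1 and is at least $e^g$ on acceptance, so Markov's inequality gives the claim.

(2) A stage makes at most $L$ pulls in Step 2. An appeal makes at most $C\Lambda$ pulls in expectation. This proves the first bound.

For the second bound, let $b=\lceil\log(1/(1-\mu^\star))\rceil$. Then $Z\le b$, because $\theta<\mu^\star$. If $\Lambda<b$, then $L\le C$ and the first bound implies the second. So assume that $\Lambda\ge b$. Step 2 pulls $k$ only when $W<0$, so $W\le b$ always, and $\rho$ never clips.

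*Moments.* The inequalities $Z\le b$ and $\mathbb E[e^{-Z}]\le1$ give $\mathbb E[Z^8]\le C$ and $\mathbb E[Z^2e^{|Z|/2}]\le C$. For $0<\eta\le1/2$, Taylor's formula yields

$$\mathbb E[e^{-\eta Z}]\le1-\eta I_k/2+C\eta^2.$$

Fix $\eta$, depending only on the instance, so that the right side is some $\kappa<1$.

*Length of a stage.* Condition on the past at the start of a stage. Let $\tau\le L$ be the number of pulls of $k$ in Step 2. Let $\Sigma_s$ be the partial sums of the corresponding values of $Z$, extended to an infinite i.i.d. sequence. Let $x_0,\dots,x_\tau$ be the arguments passed to $\rho$ during the stage.

Each cell has length at most $\Lambda^2/M=1/(2L)$. The absolute rounding errors in a stage therefore total at most 1. Hence $|x_s|\le b+2+|\Sigma_s|$, and $W\ge\Sigma_s-2$ after $s$ pulls. Since $\mathbb P(\Sigma_s<2)\le e^{2\eta}\kappa^s$, we get

$$\mathbb P(\tau\ge s)\le C\kappa^s,\qquad\mathbb P(\text{appeal})\le C\kappa^L.\tag{8}$$

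*Rounding loss.* A cell containing $x$ has length at most $(1+|x|)^2/M$. By Hoeffding's lemma,

$$x=\log\mathbb E[e^{\rho(x)}]\le\mathbb E[\rho(x)]+\frac{(1+|x|)^4}{8M^2}.$$

We combine this with Cauchy–Schwarz, (8) and $\mathbb E[\Sigma_s^8]\le Cs^8$. The expected rounding loss in the stage is at most

$$\frac1{8M^2}\sum_{s\ge0}\mathbb E\big[(b+3+|\Sigma_s|)^4\,\mathbb I(\tau\ge s)\big]\le\frac C{M^2}\sum_{s\ge0}(1+s)^4\kappa^{s/2}\le\frac C{M^2}.$$

*Summation.* Let $W^-$ and $W^+$ be the values of $W$ before Step 1 and after Step 2. Wald's identity gives, conditionally on the past,

$$\mathbb E[W^+-W^-]\ge v\,\mathbb E[\tau]-1-C/M^2.$$

The first stage starts at 0, appeals only increase $W$, and $W\le b$. The sum of $W^+-W^-$ over all executed stages is thus at most $b$. The expected number of pulls in Step 2, over all stages, is then at most $(g+Cg/M^2+b)/v$.

By (8), appeals add at most $Cg\Lambda\kappa^L\le Cg/M^2$ pulls. □

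### B.2 Proof of Lemma 2

**Property (A1)** Let $\ell$ be sub-optimal and $k$ optimal. For large $n$, each test in the list defining $\mathrm{Duel}(\ell,k)$ accepts with probability at most $e^{-g}$:

- The first test accepts with probability $((1+\mu_\ell)/2)^R$, and $R/g\to\infty$.
- If $\theta\ge\mu_\ell$, apply (4) to the first Run of the screen.
- If $\theta<\mu_\ell$, apply Lemma 4(1) to the bet.
- For $\mathrm{Slow}^g$, apply Lemma 3(1).

The audit accepts only if this duel does, which has probability at most $(r+2)e^{-n-r}\le e^{-n}$.

**Property (A2)** Let $\ell$ be optimal. A duel rejects only if its final test does. By Lemma 3(2), the audit rejects with probability at most $Kge^{1-n^3}\le e^{-n^2}$ for large $n$.

**Property (A3)** Let $\ell$ be optimal and $k$ sub-optimal. Arm $k$ is pulled only in its own duel. If $\mu^\star=1$, the first test always accepts and $k$ is never pulled. Assume that $\mu^\star<1$.

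Let $\bar a=\lim_n(1-e^{-L})$ and fix $a\in(1/2,\bar a)$. Choose a dyadic $\lambda_0$ with $a<\lambda_0/\lambda^\star<\bar a$. By (7), there is a dyadic $v_0\in(aI_k,\phi(\lambda_0))$. By (7) and continuity in $\theta$, some dyadic $\theta_0<\mu^\star$ makes $\zeta_0=(\theta_0,\lambda_0,v_0)$ good. This fixed triple is a candidate for all large $n$.

The screens pull $k$ at most $2r^22^r=o(n)$ times in total. Call an execution of a bet, or of the final $\mathrm{Slow}^g$, a *long call*. For large $n$ we have $L\le r$. Given the past, each long call then pulls $k$ at most $Cgr^2$ times in expectation.

Let $\mathcal B$ be the union of the following three events.

- A candidate that is not good passes its screen. By (4), this has probability at most $r2^{-\sqrt r}$.
- The screen of $\zeta_0$ is executed and rejects. Its three coins have fixed acceptance probabilities above $1/2$, so by (4) this has probability $o(r^{-3})$.
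- Some bet rejects. By Lemma 3(2), this has probability at most $rg\Lambda e^{1-n^3}$.

Thus $\mathbb P(\mathcal B)=o(r^{-3})$.

A long call is *regular* if it is the first long call and is a bet on a good candidate with $v\ge v_0$. Whether a call is regular is known when it starts. Candidates are ordered by decreasing $v$, so irregular calls occur only on $\mathcal B$. There are at most $r+1$ of them. Their expected cost is therefore at most $(r+1)\,\mathbb P(\mathcal B)\,Cgr^2=o(n)$.

There is at most one regular call. By Lemma 4(2), the duel pulls $k$ at most

$$\frac g{aI_k}+\frac{Cg}{M^2}+o(n)$$

times in expectation. Finally, use $g\sim n$ and let $a\uparrow\bar a$. If $L=r$, then $\bar a=1$ and $M\to\infty$. If $L$ is fixed, then $1/\bar a\le1+2e^{-L}\le1+C/M^2$. □

## C Proof of Theorem 2: an audit for general families

By Lemma 1, it suffices to construct audits with rates $1/I_k$.

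**The audit** Let $d=\lceil n^{1/8}\rceil$ and $\varepsilon_n=1/\log(n+1)$. Let $q_n$ clip a reward to $[-d,d]$ and round it to the nearest multiple of $1/d$. Write $G^{(n)}$ for the image of a law $G$ under $q_n$. Let $\hat\mu_a$ be the mean of the first $n^2$ quantized rewards in a fresh stream from arm $a$.

The audit first computes $\hat\mu_\ell$. It then pulls each $k\ne\ell$ in turn, at most $n^2$ times. Let $\hat F_i$ be the empirical law of its first $i$ rewards. Arm $k$ is *dismissed* as soon as

$$i\inf_{G\in\mathcal F_{\hat\mu_\ell}}\mathrm{KL}\big(\hat F_i^{(n)},G^{(n)}\big)\ge n+\sqrt n.\tag{9}$$

If (9) never holds, $k$ is dismissed when $\hat\mu_k\le\hat\mu_\ell+2\varepsilon_n$. The audit accepts if all challengers are dismissed. It only needs histograms of quantized rewards, so it has finitely many configurations.

**Properties (A1) and (A2)** Quantization changes a mean by at most $1/d+d^{1-p}\mathbb E|X|^p=o(\varepsilon_n)$. By Hoeffding's inequality, for large $n$, the event $\mathcal E=\{\max_a|\hat\mu_a-\mu_a|\le\varepsilon_n\}$ fails with probability at most $Ke^{-n^{3/2}}$. On $\mathcal E$ an optimal leader is accepted, which proves (A2).

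Now let $\ell$ be sub-optimal and $k$ optimal. For large $n$, on $\mathcal E$, the final comparison does not dismiss $k$, and $F_k\in\mathcal F_{\hat\mu_\ell}$. On an alphabet of size $A$, the method of types gives

$$\mathbb P\big(i\,\mathrm{KL}(\hat F_i^{(n)},F_k^{(n)})\ge x\big)\le(i+1)^Ae^{-x}.$$

The acceptance probability is thus at most

$$Ke^{-n^{3/2}}+n^2(n^2+1)^{2d^2+1}e^{-n-\sqrt n}=o(e^{-n}).$$

**Property (A3)** Let $\ell$ be optimal and $k$ sub-optimal. Take $G\in\mathcal F_{\mu^\star}$ and mix it, with weight $\varepsilon$, with a member of $\mathcal F$ of mean above $\mu^\star$. The mixture has mean above $\mu^\star$, and $\mathrm{KL}(F_k,\cdot)$ increases by at most $-\log(1-\varepsilon)$. Therefore $I_k=\inf_{G\in\mathcal F_{\mu^\star}}\mathrm{KL}(F_k,G)$. This is positive, by compactness and the joint weak lower semicontinuity of KL.

Fix $v\in(0,I_k)$. We claim that for some $\delta>0$ and all large $n$,

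$$\mathrm{KL}(F^{(n)},G^{(n)})\ge v$$

whenever $G\in\mathcal F_{\mu^\star-\delta}$ and $F$ is within Kolmogorov distance $\delta$ of $F_k$.

Otherwise there are counterexamples along sequences $\delta\to0$ and $n\to\infty$. By compactness, a subsequence of the laws $G$ converges weakly to some $G_\infty\in\mathcal F_{\mu^\star}$. The maps $q_n$ tend to the identity locally uniformly, so the quantized laws converge weakly to $F_k$ and $G_\infty$. Lower semicontinuity gives $\mathrm{KL}(F_k,G_\infty)\le v<I_k$, a contradiction.

Let $i_n=\lceil(n+\sqrt n)/v\rceil$. By the claim and the Dvoretzky–Kiefer–Wolfowitz inequality, for large $n$, (9) holds at $i_n$ except with probability $Ke^{-n^{3/2}}+2e^{-2i_n\delta^2}=o(n^{-2})$. The expected number of pulls of $k$ is therefore at most $i_n+o(1)$. Let $v\uparrow I_k$. □

## D Proof of Theorem 3: a fixed number of states

### D.1 Upper bound

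Let $c_k=1/I_k+C/M^2$ be the rates from Lemma 2. The choice of $L$ gives $m<K+41(2L)^5\le(K+164)M$. It thus suffices to prove that $\mathbb E[N_k(T)]\le(c_k+o(1))\log T$.

Choose $n_0$ so that both error bounds of the audits hold from index $n_0$ on. We use three families of events.

- For $i\ge n_0$, $\mathcal D_i$ is the event that an optimal leader is rejected in phase $i$. Its probability is at most $Ke^{-i^2}$. Let $\mathcal D_{n_0-1}$ be the sure event.
- For $u\ge n_0$, $\mathcal C_u$ is the event that a sub-optimal leader is accepted in phase $u$. Given the earlier phases, its probability is at most $Ke^{-u}$.
- For $n\ge n_0$, $\mathcal E_n$ is the event that a sub-optimal arm leads at some time in phase $n$.

On $\mathcal E_n$, let $i\le n$ be the last index for which $\mathcal D_i$ holds. The leader is sub-optimal throughout phases $i+1,\dots,n-1$, since an optimal leader would have stayed in place through phase $n$.

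If $\mathcal C_u$ fails in one of these phases, all its audits reject, and the leadership passes from arm $K$ to arm 1. This cannot happen twice, as every arm would then have led. So $\mathcal C_u$ holds for all but at most one $u$ with $i<u<n$.

We have $\sum_{i<u<n}u\ge(n^2-i^2)/2-n$. A union bound over $i$ and the exceptional phase gives

$$\mathbb P(\mathcal E_n)\le nK^ne^{2n-n^2/2}\sum_{i\ge n_0-1}\mathbb P(\mathcal D_i)e^{i^2/2}=e^{-n^2/2+O(n)}.$$

For large $n$, phase $n$ lasts at most $2e^{n^2/2-n^{3/2}}$ rounds. The expected total time under sub-optimal leaders is therefore finite.

Under an optimal leader, arm $k$ is pulled only during audits. Phase $n$ contains a second audit of an optimal leader only on $\mathcal D_n$. It thus contains at most $1+K\mathbb P(\mathcal D_n)$ such audits in expectation, and they contribute at most $(c_k+o(1))n$ pulls.

At most $(1+o(1))\sqrt{2\log T}$ phases begin by round $T$. Summing over them gives $(c_k+o(1))\log T$. □

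### D.2 Lower bound

**The alternative** Use the notation of Appendix B.1, and let $Z=\log(1+\lambda^\star Y)$ and $\xi=e^{-Z}$. Define

$$G=\xi\cdot F_k+(1-\mathbb E\xi)\,\delta_1.$$

This is a probability measure, because $\mathbb E\xi\le1$. Moreover,

$$\mathbb E_G[Y]=(1-\mathbb E\xi)(1/\lambda^\star-1)=0,$$

so $G$ has mean $\mu^\star$.

**Loss in one round** Let $\Phi$ be any Markov kernel from $[0,1]$ to $\{1,\dots,m\}$, and let $U$ be its output on $X\sim F_k$. Set $\bar\xi(U)=\mathbb E[\xi\mid U]$ and $\Delta=\log(\xi/\bar\xi(U))$.

We have $(\Phi G)(u)\ge\mathbb P(U=u)\bar\xi(u)$ and $\mathbb E[e^\Delta]=1$. Therefore

$$\mathrm{KL}(\Phi F_k,\Phi G)\le-\mathbb E\log\bar\xi(U)=I_k-\mathbb E[e^\Delta-1-\Delta]\le I_k-\tfrac13\mathbb E[\min\{\Delta^2,1\}].$$

Let $f$ be the density of the absolutely continuous part of $F_k$. Put $q=\int_0^1\min\{f,1\}>0$ and $\eta=q\lambda^\star/(4m)$.

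As a function of the reward, $Z$ is decreasing with $|Z'|\ge\lambda^\star$. Consider the rewards for which $Z$ lies within $\eta$ of one of the at most $m$ numbers $-\log\bar\xi(u)$. They form a set of Lebesgue measure at most $2m\eta/\lambda^\star=q/2$. Its complement has $F_k$-probability at least $q/2$, and $|\Delta|\ge\eta$ there. Hence, for every $\Phi$,

$$\mathrm{KL}(\Phi F_k,\Phi G)\le I_k-\beta_m,\qquad\beta_m=\frac{q^3(\lambda^\star)^2}{96\,m^2}.\tag{10}$$

**Change of measure** Replace $F_k$ by $(1-\varepsilon)G+\varepsilon\delta_1$. Arm $k$ becomes the only optimal arm, and the bound (10) increases by at most $-\log(1-\varepsilon)$.

Compare the laws of $(S_t,A_t)_{t\le T}$ under the two instances. Their conditional laws differ only in the state updates that follow a pull of $k$. Each such update is a kernel with $m$ outputs. By the chain rule, the divergence between the two laws is at most

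$$\mathbb E[N_k(T)]\big(I_k-\beta_m-\log(1-\varepsilon)\big).$$

We finish as in Garivier et al. [2019]. Consider the event that arm $k$ is not pulled at a uniformly chosen round $t\le T$. By uniform efficiency, its probability tends to one in the original instance. In the modified instance it is at most $T^{-1+o(1)}$. By data processing, the divergence is at least $(1-o(1))\log T$. Letting $\varepsilon\to0$ gives

$$\liminf_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\ge\frac1{I_k-\beta_m}\ge\frac1{I_k}+\frac{q^3(\lambda^\star)^2}{96\,I_k^2\,m^2}.\qquad\square$$
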